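\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand\R{\mathbb{R}}
\newcommand\KK{\mathcal{K}}
\newcommand\TT{\mathcal{T}}
\newcommand\eps{\epsilon}
\newcommand\dPk{d_{P,k}}
\newcommand{\algbox}[1]{\begin{center}\fbox{\begin{minipage}{0.94\linewidth}#1\end{minipage}}\end{center}}

\title{Which shapes can be denoised without parameters?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A noisy sample of a hidden compact set can be cleared of outliers once one knows how many neighbors to average over. Buchet, Dey, Wang and Wang removed this parameter for samples that are uniform at all large scales. They asked whether a topological assumption on the hidden set could replace uniformity, and whether adaptive samples can be handled. We answer both questions for ground truths that are bi-Lipschitz images of finite simplicial complexes.

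A topological assumption can replace uniformity \emph{if and only if no shape that it allows is a proper subset of another}. When this holds, a single denoiser achieves error $O(\eps)$, relative to the feature size at every point, on all sufficiently large $\eps$-adaptive noisy samples. Otherwise no denoiser is even consistent. For a single topological type, the criterion is the absence of free faces. The only condition that we add is that the sample has at most $e^{1/\eps}$ points, and we show that some bound of this kind is necessary. For smooth connected closed manifolds of a given dimension, we give an explicit polynomial time algorithm whose approximation factor is an absolute constant.
\end{abstract}

\section{Introduction}

Outliers are recognized by being sparser than the signal. This makes them hard to remove when the signal has an uneven density, since a thinly sampled part of the ground truth then looks like noise. An algorithm needs some information to tell the two apart. Usually the user supplies it as a number. We study when it can come from the topology of the ground truth.

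Our starting point is the work of Buchet, Dey, Wang and Wang~\cite{BDWW}. They call $P$ an $\eps$-noisy sample of a compact set $K$ if, for some $k$, the $k$-distance to $P$ approximates the distance to $K$ within $\eps$. Given $k$, their algorithm {\sf Declutter} returns a subset of $P$ within Hausdorff distance $7\eps$ of $K$, and it also handles samples adapted to a feature size. Their algorithm {\sf ParfreeDeclutter} does not need $k$. Its guarantee, however, requires a non-adaptive sample that is uniform along $K$ at level $k$ and at all larger dyadic levels. They leave the adaptive case open. They close by asking whether uniformity can be traded for a topological assumption, such as $K$ being a simply connected closed manifold.

Other approaches fall into two groups. Methods in the first group remove outliers with thresholds that depend on the model. These include the cleaning steps used for homology inference~\cite{BRSSW,KR} and the minimax estimators for random clutter~\cite{GPVW,AL}. The latter obtain faster rates than we consider, by using inliers that lie exactly on a smooth manifold. Methods in the second group need no parameter, but assume a manifold sample without outliers~\cite{DDW,Divol}. The dimension and the number of components have been used to guide outlier removal in practice~\cite{GCA,CL}. Closest to our theme, Bobrowski, Mukherjee and Taylor~\cite{BMT} use the top homology of a closed connected manifold to choose a density threshold, and recover its homology from a random sample. To our knowledge, no earlier result attains the accuracy of the best $k$ on non-uniform samples without being given $k$.

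\paragraph{New work.}
We formalize a topological assumption as a family of finite simplicial complexes. The ground truth may be any bi-Lipschitz image in $\R^D$ of a member. This covers compact smooth manifolds with or without boundary, graphs, and surfaces with creases and branchings. We keep the sampling conditions of~\cite{BDWW}, drop uniformity, and assume that the number $n$ of points is at most $e^{1/\eps}$. Our results are as follows.
\begin{itemize}
\item If no allowed ground truth is a proper subset of another, then one denoiser achieves adaptive Hausdorff error $O(\eps)$ on all of them for large $n$, and finds the homeomorphism type. Otherwise no denoiser is consistent (Theorem~\ref{thm:main}).
\item If the signal outweighs the noise at one coarse scale, the type need not be known. One denoiser then achieves error $O(\eps)$ for all complexes without free faces, and none does so for any complex with a free face (Theorem~\ref{thm:spread}).
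\item For smooth connected closed $d$-manifolds, an explicit algorithm running in time $O(Dn^2)+n^{O(d)}$ achieves adaptive error $186\,\eps$ (Theorem~\ref{thm:manifold}).
\item With no bound on $n$ in terms of $\eps$, denoising is impossible even for smooth $2$-spheres in $\R^3$ and samples that are uniform at level $k$ (Theorem~\ref{thm:finger}).
\end{itemize}
Simple connectivity thus turns out not to be the relevant property. Connected closed surfaces of unknown genus can be denoised, and so can the contractible dunce hat. A disk cannot, nor can a sphere of unknown dimension.

The main difficulty is to obtain error $O(\eps)$ when neither $k$ nor $\eps$ is known. We prove a rigidity property, Proposition~\ref{prop:rigid}: if one shape without free faces lies very near another and roughly covers it, then it covers it more finely. At each scale we may therefore discard the lightest points for as long as the remaining ones still support such a shape. Below the unknown scale $\eps$ these decisions may be wrong, but the resulting displacements form a geometric series.

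\paragraph{Remark.}
The plan of working from coarse to fine, and showing that the last rounds do no harm, comes from~\cite{BDWW}. The first step of our manifold algorithm is a deterministic form of the idea of~\cite{BMT}. The fundamental class is used to force coverage in~\cite{AFMM}, and neighborhoods aligned with the tangent space appear in~\cite{GPVW,AL}. Selecting the first class of shapes that fits the data is Gold's identification by enumeration~\cite{Gold}. Our theorems do not contain those of~\cite{BDWW}, which hold for every $n$ and every compact set in a metric space.

\section{Preliminaries}\label{sec:prelim}

We work in $\R^D$ with a fixed unit of length. The input $P$ has $n$ points, and the ground truth $K$ is compact and nonempty. Balls $B(y,r)$ are closed. We write
\[
A^t=\{y: d(y,A)\le t\},\qquad N(y,r)=|P\cap B(y,r)|,
\]
and let $\bar y$ be a point of $K$ nearest to $y$. The Hausdorff distance is $\delta_H$.

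\paragraph{Basic sampling conditions.}
The $k$-distance $\dPk(y)$ is the root mean square of the distances from $y$ to its $k$ nearest neighbors in $P$~\cite{CCM}. A \emph{feature size} is a $1$-Lipschitz function $f:K\to(0,1]$. The bound $f\le1$ is a normalization, as a constant factor can be moved from $f$ to $\eps$ below.

\begin{definition}[\cite{BDWW}]\label{def:noisy}
$P$ is an \emph{$\eps$-adaptive noisy sample} of $K$ at level $k$, with feature size $f$, if
\begin{enumerate}
\item $\dPk(x)\le\eps f(x)$ for all $x\in K$, and
\item $d(y,K)\le\dPk(y)+\eps f(\bar y)$ for all $y\in\R^D$.
\end{enumerate}
When $f\equiv1$ it is an \emph{$\eps$-noisy sample}. If moreover $\dPk(p)\ge\eps/c$ for all $p\in P$, it is a \emph{uniform $(\eps,c)$-noisy sample}.
\end{definition}

The adaptive Hausdorff distance $\delta_H^f(Q,K)$ is the least $\delta$ such that $d(x,Q)\le\delta f(x)$ for $x\in K$ and $d(q,K)\le\delta f(\bar q)$ for $q\in Q$.

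We call a sample \emph{admissible} if $\eps\le1/\log n$. A $d$-dimensional shape can be sampled with about $k\eps^{-d}$ points, so this leaves room for an exponential amount of non-uniformity. We call an admissible sample \emph{spread} if $k\le\sqrt n$ and $N(x,1/\log n)\ge\sqrt n$ for all $x\in K$.

\begin{definition}\label{def:denoiser}
A \emph{denoiser} is a map taking a finite set $P$ to a nonempty finite set $Q$. It is \emph{accurate} on a class $\KK$ of compact sets if for each $K\in\KK$ there are $n_K$ and $C_K$ such that
\[
\delta_H^f(Q,K)\le C_K\,\eps
\]
for every admissible $\eps$-adaptive noisy sample of $K$ with $n\ge n_K$, whatever $k$ and $f$ are. It is \emph{consistent} on $\KK$ if for each $K\in\KK$ we have $\delta_H(Q,K)\to0$ along every sequence of admissible samples of $K$ with $f\equiv 1$ and $n\to\infty$.
\end{definition}

Up to a constant, an accurate denoiser has the guarantee that {\sf Declutter} has with the best $k$. The denoisers that we construct return subsets of $P$.

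\paragraph{A weaker sampling condition.}
Our algorithms use only the following condition, in which $k$ does not appear.

\begin{definition}\label{def:contrast}
Let $0<s\le1/100$, and let $g:\R^D\to(0,s]$ be $s$-Lipschitz. Then $P$ is an \emph{$(s,g)$-contrasted sample} of $K$ if
\begin{enumerate}
\item[(C1)] $N(x,g(x))\ge1$ for all $x\in K$, and
\item[(C2)] $N(y,2r)<N(x,r)$ whenever $x\in K$, $\max(g(x),g(y))\le r\le s$, $d(y,K)>6r$, and either $r=s$ or $|x-y|\le r/s$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:convert}
Let $P$ be an $\eps$-adaptive noisy sample of $K$, and let $2\eps\le s\le1/100$. Extend $f$ to a $1$-Lipschitz function $\R^D\to(0,1]$ and put $g=2\eps f$. Then $P$ is $(s,g)$-contrasted. If $P$ is spread and $s=2/\log n$, then $Z=\{p\in P:N(p,2s)\ge\sqrt n\}$ satisfies $\delta_H(Z,K)\le6s$.
\end{lemma}

\begin{proof}
For $x\in K$ we have $\dPk(x)\le g(x)/2$, so $N(x,g(x))>3k/4$. For (C2) it suffices to show that $N(y,2r)\le3k/4$ whenever $g(y)\le r$ and $L=d(y,K)>6r$.

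Suppose not. Since $g(\bar y)\le r+L/100$, the balls $B(y,2r)$ and $B(\bar y,g(\bar y))$ are disjoint. Together they contain more than $k$ points, so
\[
\dPk(y)^2\le\tfrac34(2r)^2+\tfrac14(L+g(\bar y))^2 .
\]
Condition 2 of Definition~\ref{def:noisy} now gives
$L\le\sqrt3\,r+L/2+g(\bar y)\le(\sqrt3+1)r+0.51L$.
Hence $L<6r$, a contradiction.

For a spread sample, points $p\in K^s$ have $N(p,2s)\ge\sqrt n$, and points outside $K^{6s}$ have $N(p,2s)\le3k/4<\sqrt n$. With (C1), this proves the last statement.
\end{proof}

Contrasted samples also include the classical clutter model with any fixed positive fraction of signal. Draw the signal from a density bounded below on a closed $d$-manifold, $1\le d<D$, and the clutter from a bounded density on $\R^D$. With probability tending to $1$, the count in every ball agrees with its mean up to a factor $2$ and an additive $O(\log n)$ \cite[Section 5]{BBL}. The two means in (C2) are $O(nr^D)$ and $\Omega(nr^d)$. So the sample is contrasted for $s=2/\log n$ and $g\equiv C(\log n/n)^{1/d}$, with $C$ a large constant.

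The \emph{$r$-order} lists points by decreasing value of $N(\cdot,2r)$, with ties broken arbitrarily. Counts always refer to the whole input $P$. We use (C2) in the following form:
\begin{equation}\label{eq:order}
\text{if $x,y,r$ are as in (C2) and $|p-x|\le r$, then $p$ precedes $y$ in the $r$-order.}
\end{equation}
This holds because $B(x,r)\subseteq B(p,2r)$. In particular, let $Z^*$ be the shortest prefix of the $s$-order of $P$ that contains $P\cap K^s$. Then
\begin{equation}\label{eq:prefix}
K\subseteq(Z^*)^s\qquad\text{and}\qquad Z^*\subseteq K^{6s}.
\end{equation}

\paragraph{Topological assumptions.}
We realize a finite simplicial complex with vertex set $V$ in the standard simplex of $\R^V$, with the Euclidean metric. A \emph{copy} of it is its image under a bi-Lipschitz map into $\R^D$. A \emph{topological assumption} is a family $\TT$ of finite complexes, each of which has a copy. We write $\KK(\TT)$ for the class of all copies of its members. This class is an \emph{antichain} if none of its sets is a proper subset of another. A \emph{free face} is a simplex that is a proper face of exactly one simplex.

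\begin{claim}\label{claim:push}
If $X$ has a free face, then every copy of $X$ contains a strictly decreasing family of copies $K_t$, $0\le t<1$.
\end{claim}

\begin{proof}
A free face is a facet of a maximal simplex $\sigma$. Subdivide $\sigma$ at the barycenter of this facet. Move the barycenter a fraction $t$ of the way to the opposite vertex, fix all other vertices, and extend linearly. This gives piecewise linear, hence bi-Lipschitz, embeddings of $X$ in itself with strictly decreasing images.
\end{proof}

\section{Decluttering closed manifolds}\label{sec:manifold}

We begin with the case in which everything is explicit. Let $K$ be a smooth connected closed submanifold of dimension $d\ge1$ and reach $\tau$. Let $P$ be an $(s,g)$-contrasted sample with $s\le\tau/10^5$. We use three standard facts~\cite{Federer,NSW}.
\begin{itemize}
\item[(R1)] For $t<\tau$, the map $y\mapsto\bar y$ retracts $K^t$ onto $K$, and $y-\bar y$ is normal to $K$ at $\bar y$.
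\item[(R2)] For $x,x'\in K$, the component of $x'-x$ normal to $K$ at $x$ has length at most $|x'-x|^2/2\tau$.
\item[(R3)] Geodesics of $K$ have curvature at most $1/\tau$.
\end{itemize}

The algorithm first collects heavy points until they carry a $d$-cycle. This gives a coarse approximation $Z$, from which it reads off the normal directions. For $p\in Z^{11s}$ and a unit vector $v$, put
\[
w_p(v)=\frac1{1000s}\max\{|\langle v,z-p\rangle| : z\in Z\cap B(p,1000s)\}.
\]
The \emph{vicinity} of $p$ at scale $r$ is the truncated cone
\[
V(p,r)=\{p+tv:\ 10r\le t\le23r,\ |v|=1,\ w_p(v)\le1/2\}.
\]
As in {\sf Declutter}, a point is deleted when a better one has been kept in its vicinity. The cone prevents two points of $K$ from competing, however different their densities are. Below, $U_t(Z)$ is the union of the open balls of radius $t$ about $Z$, and homology has coefficients in $\mathbb Z/2$.

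\algbox{{\bf Algorithm 1:} {\sf ConeDeclutter}$(P)$ for $d$-manifolds, with $s=2/\log n$.
\begin{enumerate}
\item Let $Z$ be the shortest prefix of the $s$-order of $P$ for which the map $H_d(U_{2s}(Z))\to H_d(U_{10s}(Z))$ is nonzero. If there is none, return $P$.
\item Set $Q\leftarrow P\cap Z^{11s}$.
\item For $r=s,s/2,s/4,\dots$, scan $Q$ in the $r$-order. Delete $p$ if $V(p,r)$ contains a point that has been scanned and kept in this round.
\item Return $Q$.
\end{enumerate}}

A round can delete a point only if some pairwise distance lies in $[10r,23r]$. So at most $n^2$ rounds need to be executed. Step 1 uses the $(d+1)$-skeleta of two \v Cech complexes. All steps can be carried out from the pairwise distances, in $O(Dn^2)+n^{O(d)}$ arithmetic operations in total. The analysis does not use the particular value of $s$.

\begin{lemma}\label{lem:coarseM}
The prefix $Z$ exists, $Z\subseteq K^{6s}$, and $K\subseteq Z^{10s}$.
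\end{lemma}

\begin{proof}
By \eqref{eq:prefix}, $K\subseteq U_{2s}(Z^*)\subseteq U_{10s}(Z^*)\subseteq K^{16s}$. By (R1), the fundamental class of $K$ is nonzero in $K^{16s}$. Thus $Z^*$ passes the test of Step 1, and $Z\subseteq Z^*\subseteq K^{6s}$.

A point $y\in U_{2s}(Z)$ is at distance less than $8s$ from $K$, so the segment from $y$ to $\bar y$ lies in $U_{10s}(Z)$. The map of Step 1 therefore factors through $H_d(K\cap U_{10s}(Z))$. A proper open subset of a connected closed $d$-manifold has trivial $H_d$. Hence $K\subseteq U_{10s}(Z)$.
\end{proof}

After Step 2 we thus have $P\cap K^s\subseteq Q\subseteq K^{17s}$.

\begin{lemma}\label{lem:width}
Let $p\in Z^{11s}$, let $v$ be a unit vector, and let $v_T$ be its projection on the tangent space at $\bar p$. Then $\big|w_p(v)-|v_T|\big|\le0.1$.
\end{lemma}

\begin{proof}
For $z\in Z\cap B(p,1000s)$, the vectors $z-p$ and $\bar z-\bar p$ differ by at most $23s$. The latter has length at most $1023s$, and by (R2) its normal component is at most $6s$. So $|\langle v,z-p\rangle|\le1000s|v_T|+52s$.

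For the lower bound we may assume $v_T\ne0$. Follow the geodesic from $\bar p$ in direction $u=v_T/|v_T|$ for length $973s$. By (R3), its endpoint is within $5s$ of $\bar p+973s\,u$. Choose $z\in Z$ within $10s$ of that endpoint. Then $|z-p|\le1000s$, and $\langle v,z-p\rangle\ge973s|v_T|-32s\ge1000s|v_T|-59s$.
\end{proof}

The next lemma protects the signal at all scales above the unknown local accuracy.

\begin{lemma}\label{lem:protect}
Let $x\in K$ and $p\in P\cap B(x,g(x))$. Then $p$ survives every round with $r\ge2g(x)$.
\end{lemma}

\begin{proof}
Let $q\in V(p,r)$. By Lemma~\ref{lem:width}, the component of $q-p$ normal to $K$ at $\bar p$ has length at least $0.8|q-p|\ge8r$. If $d(q,K)\le6r$, then $q-p$ differs from $\bar q-\bar p$ by at most $6.5r$, and (R2) bounds this component by $6.5r+(30r)^2/2\tau<7r$. So $d(q,K)>6r$. Also $|q-x|\le24r$ and $g(q)\le r/2+24r/100\le r$. By \eqref{eq:order}, $q$ is not scanned before $p$.
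\end{proof}

\begin{lemma}\label{lem:remove}
Every point $p$ of the output satisfies $d(p,K)\le44\,g(\bar p)$.
\end{lemma}

\begin{proof}
Suppose that $L=d(p,K)>44\,g(\bar p)$. Since $L\le17s$, some round has $11r<L\le22r$. Then $g(\bar p)<r/2$ and $g(p)\le r$. By (C1), there is $q\in P$ within $g(\bar p)$ of $\bar p$. It survives this round and all earlier ones by Lemma~\ref{lem:protect}, and it is scanned before $p$ by \eqref{eq:order}.

The vector $q-p$ has length between $10r$ and $23r$. Its component tangent to $K$ at $\bar p$ has length at most $r/2$. Lemma~\ref{lem:width} gives $q\in V(p,r)$, so $p$ is deleted.
\end{proof}

\begin{theorem}\label{thm:manifold}
Let $P$ be an $(s,g)$-contrasted sample of a smooth connected closed $d$-manifold $K\subset\R^D$ with reach at least $10^5s$. The output of {\sf ConeDeclutter}, run with this $s$, satisfies
\[
d(x,Q)\le93\,g(x)\quad(x\in K),\qquad d(q,K)\le44\,g(\bar q)\quad(q\in Q),
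\]
and $U_{30s}(Z)$ deformation retracts onto $K$. In particular, with $s=2/\log n$ the algorithm is accurate on all smooth connected closed $d$-manifolds, with $C_K=186$.
\end{theorem}

\begin{proof}
The second inequality is Lemma~\ref{lem:remove}. For the first, start from a point of $P$ within $g(x)$ of $x$. It survives as long as $r\ge2g(x)$. Afterwards, each time the current point is deleted, pass to the point that caused the deletion. That point survives the round and lies within $23r$. The remaining values of $r$ sum to less than $4g(x)$, so we end within $93\,g(x)$ of $x$.

By \cite[Proposition 7.1]{NSW}, if $\delta_H(Z,K)<\delta<(3-\sqrt8)\tau$ and $t^2-(\delta+\tau)t+2\delta\tau<0$, then $U_t(Z)$ deformation retracts onto $K$. Take $\delta=11s$ and $t=30s$. The last statement follows from Lemma~\ref{lem:convert}.
\end{proof}

\paragraph{Extensions.}
The scale $s$ does not appear in the error bound. For an $\eps$-adaptive noisy sample, every $s$ between $2\eps$ and $\min(1/100,\tau/10^5)$ gives the same guarantee. For example, $s=n^{-1/(2d)}$ makes $n_K$ polynomial in $1/\tau$ and covers all samples with $2\eps\le n^{-1/(2d)}$. For spread samples, the set $Z$ of Lemma~\ref{lem:convert} can replace Step 1. Then $K$ may be disconnected, $d$ need not be known, and the running time is polynomial in $n$ and $D$.

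\section{Parameter-free decluttering of polyhedra}\label{sec:general}

We now turn to arbitrary topological assumptions. There are no longer any tangent spaces to estimate, and there may be no homology class to detect.

\begin{theorem}\label{thm:main}
For every topological assumption $\TT$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\KK(\TT)$ is an antichain.
\item[(b)] Some denoiser is accurate on $\KK(\TT)$.
\item[(c)] Some denoiser is consistent on $\KK(\TT)$.
\end{enumerate}
When they hold, the denoiser in (b) can also return a complex that is homeomorphic to $K$ whenever $n\ge n_K$.
\end{theorem}

\begin{theorem}\label{thm:spread}
Restrict Definition~\ref{def:denoiser} to spread samples. Then some denoiser is accurate on $\KK(\TT)$ if and only if no member of $\TT$ has a free face.
\end{theorem}

The antichain condition is easy to check in the cases of interest. The following is proved in Appendix~\ref{app}.

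\begin{corollary}\label{cor:examples}
An accurate denoiser exists under each of the following assumptions:
\begin{enumerate}
\item[(i)] $K$ is a copy of a given complex without free faces;
\item[(ii)] $K$ is a closed manifold with a given dimension and a given number of components;
\item[(iii)] $K$ is a connected graph with no leaves and a given number $b\ge1$ of independent cycles.
\end{enumerate}
No consistent denoiser exists if some member of $\TT$ has a free face. The assumption that $K$ is a simply connected closed manifold of positive dimension suffices in $\R^3$ and fails in $\R^D$ for $D\ge4$.
\end{corollary}

\paragraph{Proof for Theorems~\ref{thm:main} and~\ref{thm:spread}.}
The negative statements are proved in Section~\ref{sec:limits}. Here we construct the denoiser. By Claim~\ref{claim:push}, in both theorems we may assume that no member of $\TT$ has a free face.

There are three steps. Lemmas~\ref{lem:fill} and~\ref{lem:blowup} lead to the rigidity property, Proposition~\ref{prop:rigid}. Lemma~\ref{lem:coarse} then shows that the algorithm finds the complexity of $K$ and a coarse approximation. Finally, Lemma~\ref{lem:descent} shows that each round halves the error wherever the sample is still reliable.

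We start with topology. Free faces of a finite complex of closed convex polyhedra, possibly unbounded, are defined as for simplicial complexes.

\begin{lemma}\label{lem:fill}
Let $Y$ be a finite complex of convex polyhedra with no free face, and let $\iota$ be a homeomorphism from $Y$ onto a closed subset of a metric space $T$. Let $U\subseteq T$ be open and homeomorphic to $\R^m$. If $\iota^{-1}(U)$ meets a cell of dimension at least $m$, then the images of the $m$-cells cover $U$.
\end{lemma}

\begin{proof}
The open set $\iota^{-1}(U)$ meets the interior of every cell that it meets. By invariance of domain, these cells have dimension at most $m$. The case $m=0$ is now clear, so let $m\ge1$.

Let $A$ be the part of $U$ covered by the images of the $m$-cells, and $F$ the part covered by the image of the $(m-2)$-skeleton. Both are closed in $U$. A set of dimension at most $m-2$ does not disconnect $\R^m$ \cite[Theorem IV.4]{HW}. So $U\setminus F$ is connected, and it is dense in $U$.

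The set $A\setminus F$ is nonempty, and we claim that it is open. Each of its points is the image of an interior point of an $m$-cell or of a facet of an $m$-cell. Such a facet is not free, so it lies in a second cell. That cell meets $\iota^{-1}(U)$ and hence has dimension $m$. In either case, the union of the $m$-cells contains an open $m$-ball through the point, and invariance of domain proves the claim. Thus $A$ contains $U\setminus F$, and therefore all of $U$.
\end{proof}

For a simplex $S\subseteq V$ of a complex $X$, define the cone
\[
C_S=\Big\{u\in\R^V:\ \textstyle\sum_vu_v=0,\ \ u_v\ge0\text{ for }v\notin S,\ \ S\cup\{v:u_v\ne0\}\text{ is a simplex of }X\Big\}.
\]
It has one convex cell for each simplex containing $S$, with the same face relations. So it has no free face if $X$ has none.

\begin{lemma}\label{lem:blowup}
Let $\lambda_l\to\infty$, and let $E_l$ be the image of the dilate $\lambda_lX$ under a $j$-bi-Lipschitz map $\psi_l$, with $d(0,E_l)\le1$. Along a subsequence, $d(\cdot,E_l)$ converges locally uniformly to $d(\cdot,E)$, where $E$ is a $j$-bi-Lipschitz image of some cone $C_S$.
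\end{lemma}

\begin{proof}
Choose $a_l\in\lambda_lX$ with $|\psi_l(a_l)|\le1$. Along a subsequence, each coordinate of $a_l$ is bounded or tends to infinity. The coordinates of the second kind form a nonempty simplex $S$. Obtain $b_l$ from $a_l$ by transferring the other coordinates to one vertex of $S$. Then $|a_l-b_l|$ is bounded.

For each $t$ and all large $l$, the sets $\lambda_lX-b_l$ and $C_S$ agree in $B(0,t)$. By the Arzel\`a--Ascoli theorem, a subsequence of the maps $u\mapsto\psi_l(b_l+u)$ converges locally uniformly to a $j$-bi-Lipschitz map on $C_S$. Points with $|u|>t$ are sent to distance at least $t/j-O(1)$ from the origin. So the images converge as stated.
\end{proof}

List the members of $\TT$ as $X_1,X_2,\dots$, with repetitions if needed. Let $\KK_j$ consist of the $j$-bi-Lipschitz images of $X_1,\dots,X_j$ that lie in $B(0,j)$. These classes increase to $\KK(\TT)$. Each is compact for $\delta_H$, again by the Arzel\`a--Ascoli theorem.

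Given $j$ and $\eta>0$, a \emph{model at scale $R$} is a set $\lambda K'+v$ with $K'\in\KK_j$, $v\in\R^D$ and $\lambda\ge R/\eta$. Note that the members of $\KK_j$ are models at every scale $R\le\eta$.

\begin{proposition}[Rigidity]\label{prop:rigid}
For every $j$ there is $\eta=\eta_j\in(0,1/10]$ with the following property. Let $E,E'$ be models at scale $R$, let $x\in E$, and suppose that
\[
E'\cap B(x,R/\eta)\subseteq E^{\eta R}\qquad\text{and}\qquad E\cap B(x,R/\eta)\subseteq(E')^{R}.
\]
Then $d(x,E')\le R/20$.
\end{proposition}

\begin{proof}
Otherwise there are counterexamples with $\eta\to0$. Translate and rescale them so that $x=0$ and $R=1$. Pass to a subsequence along which the two underlying complexes are fixed, and apply Lemma~\ref{lem:blowup} to both sets. We obtain $j$-bi-Lipschitz images $E=\phi(C)$ and $E'=\phi'(C')$ of cones without free faces, such that
\[
E'\subseteq E\subseteq(E')^1,\qquad0\in E,\qquad d(0,E')\ge1/20 .
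\]
We reach a contradiction by showing that $E'=E$. This is clear if $C$ is a point.

Otherwise, let $\sigma$ be the interior of a maximal cell of $C$, of dimension $m\ge1$. Then $U=\phi(\sigma)$ is open in $E$ and homeomorphic to $\R^m$. Since $C$ is a cone, for every $t$ there is $u\in\sigma$ such that $C\cap B(u,2t)$ is an $m$-dimensional ball inside $\sigma$. Each point of $C\cap B(u,t)$ is within $j$ of $\phi^{-1}(E')$. So for large $t$, the set $U\cap E'$ contains $\Omega(t^m)$ points at mutual distance at least $1$, all within a set of diameter $O(t)$.

The images of the cells of $C'$ of dimension less than $m$ can contain only $O(t^{m-1})$ such points. Hence $U$ meets the image of a cell of dimension at least $m$, and Lemma~\ref{lem:fill} gives $U\subseteq E'$. The union of these sets $U$ is dense in $E$, and $E'$ is closed. So $E'=E$.
\end{proof}

The algorithm uses two tests. Each may answer arbitrarily in the cases left unspecified.
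\begin{itemize}
\item The \emph{global test} for a set $Z$ accepts if $\delta_H(Z,K')\le6s$ for some $K'\in\KK_j$. It rejects if $\delta_H(Z,K')>7s$ for all $K'\in\KK_j$.
\item The \emph{local test} for sets $Y,Z$, a ball $W$ and radii $r,R$ accepts if some model $E$ at scale $R$ has $E\cap W\subseteq Y^r$ and $Z\cap W\subseteq E^{R/4}$. It rejects if no model at scale $R$ has $E\cap W\subseteq Y^{2r}$ and $Z\cap W\subseteq E^{R/2}$.
\end{itemize}

\algbox{{\bf Algorithm 2:} {\sf TopoDeclutter}$(P)$, with $s=2/\log n$.
\begin{enumerate}
\item Find the least $j\le n$ for which the global test accepts some prefix $Z_0$ of the $s$-order of $P$. For Theorem~\ref{thm:spread}, try only the set $Z$ of Lemma~\ref{lem:convert}. If there is no such $j$, return $P$.
\item Put $\eta=\eta_j$, $r_i=2^{-i}s$ and $R_i=56\,r_i/\eta$.
\item For $i=0,1,\dots$, obtain $Z_{i+1}$ by replacing all $z\in Z_i$ simultaneously, as follows.
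\begin{enumerate}
\item List $P\cap B(z,3R_i/\eta)$ in the $r_i$-order.
\item Let $Y_z$ be the shortest prefix that passes the local test with $Z=Z_i$, $W=B(z,2R_i/\eta)$ and radii $r_i,R_i$.
\item Replace $z$ by $Y_z\cap B(z,R_i)$. If no prefix passes, or if this set is empty, keep $z$.
\end{enumerate}
\item Return $Q=Z_i$ once $R_i$ is less than the smallest distance in $P$.
\end{enumerate}}

Further rounds would change nothing, so we regard $Z_i$ as defined for all $i$. On every input $\delta_H(Z_i,Z_{i+1})\le R_i$, and hence
\begin{equation}\label{eq:noharm}
\delta_H(Z_i,Q)\le2R_i\qquad\text{for all }i.
\end{equation}

Fix $K\in\KK(\TT)$, and let $j_K$ be the least index with $K\in\KK_{j_K}$. Let $P$ be an $(s,g)$-contrasted sample of $K$. We assume either that $\KK(\TT)$ is an antichain, or that $P$ is spread and the second form of Step 1 is used.

\begin{lemma}\label{lem:coarse}
If $s$ is small enough in terms of $K$ and $\TT$, then Step 1 selects $j=j_K$, and $\delta_H(Z_0,K)\le R_0/4$. Moreover, every $K'\in\KK_j$ with $\delta_H(Z_0,K')\le7s$ is homeomorphic to $K$.
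\end{lemma}

\begin{proof}
By \eqref{eq:prefix} or Lemma~\ref{lem:convert}, some set is accepted at index $j_K$. So $j\le j_K$. Take any $K'\in\KK_j$ with $\delta_H(Z_0,K')\le7s$. In the antichain case, $Z_0$ and $Z^*$ are prefixes of one list, so one contains the other. It follows that
\begin{equation}\label{eq:onesided}
K'\subseteq K^{13s}\qquad\text{or}\qquad K\subseteq(K')^{13s}.
\end{equation}
In the spread case, both inclusions hold.

As $s\to0$, the distance $R=\delta_H(K,K')$ tends to $0$, uniformly in $P$ and $K'$. This is immediate in the spread case. In the antichain case, any limit of such sets $K'$ in the compact class $\KK_{j_K}$ contains $K$ or is contained in it, and so equals $K$.

The class $\KK_{j_K-1}$ is compact, possibly empty, and does not contain $K$. The same is true of the class of members of $\KK_{j_K}$ that are not homeomorphic to $K$, since it comes from finitely many complexes. So for small $s$ we have $j=j_K$, the set $K'$ is homeomorphic to $K$, and $R\le\eta$.

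By \eqref{eq:onesided}, we may name the two sets $E$ and $E'$ so that $E'\subseteq E^{13s}$. Suppose that $\eta R\ge13s$. Then some $x\in E$ has $d(x,E')=R$, which contradicts Proposition~\ref{prop:rigid}. Hence $\delta_H(Z_0,K)\le7s+13s/\eta\le14s/\eta=R_0/4$.
\end{proof}

From now on, assume that Lemma~\ref{lem:coarse} applies and that $s\le\eta^2/672$. Then $R_0\le\eta$, so $K$ is a model at every scale $R_i$.

\begin{lemma}\label{lem:descent}
For every $i\ge0$:
\begin{enumerate}
\item[(i)] if $x\in K$ and $g(x)\le r_i$, then $d(x,Z_i)\le R_i/4$;
\item[(ii)] if $z\in Z_i$ and $g(z)\le r_i$, then $d(z,K)\le R_i/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
The case $i=0$ is Lemma~\ref{lem:coarse}. Assume the statement for $i$, and write $r=r_i$ and $R=R_i$. Call $z\in Z_i$ \emph{safe} if $g(z)\le3r/4$. We first show that a safe point $z$ is replaced by a subset of $K^{R/8}$ that comes within $R/8$ of every point of $K\cap B(z,R/4)$.

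\emph{The prefix contains no outlier.} Put $W=B(z,2R/\eta)$. On $B(z,3R/\eta)$ we have $g\le3r/4+168\,sr/\eta^2\le r$, and this ball has diameter at most $r/s$. Let $Y^*$ be the shortest prefix that contains all points of $P$ within $r$ of $K\cap W$. By \eqref{eq:order}, $Y^*\subseteq K^{6r}$. By (C1), $K\cap W\subseteq(Y^*)^r$, and by (ii), $Z_i\cap W\subseteq K^{R/4}$. So $Y^*$ passes the local test, with $K$ as the model. Thus $Y_z$ exists, and
\[
Y_z\subseteq Y^*\subseteq K^{6r}\subseteq K^{R/8}.
\]

\emph{The prefix leaves no hole.} Since $Y_z$ passes the test, some model $E'$ satisfies
\[
E'\cap W\subseteq Y_z^{2r}\subseteq K^{8r}\subseteq K^{\eta R},\qquad Z_i\cap W\subseteq(E')^{R/2}.
\]
Let $x\in K\cap B(z,R/4)$. Such a point exists by (ii). By (i), each point of $K\cap B(x,R/\eta)$ is within $R/4$ of a point of $Z_i$, which lies in $W$. So it is within $R$ of $E'$. Proposition~\ref{prop:rigid}, with $E=K$, gives a point of $E'$ within $R/20$ of $x$. That point lies in $W$, so $d(x,Y_z)\le R/20+2r\le R/8$. The point of $Y_z$ nearest to $x$ lies in $B(z,R)$. This proves the statement about safe points.

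To finish, note that $sR\le r/4$. If $y\in Z_{i+1}$ has $g(y)\le r/2$, then it comes from a point $z\in Z_i$ within distance $R$, and $z$ is safe. If $x\in K$ has $g(x)\le r/2$, then (i) gives $z\in Z_i$ within $R/4$ of $x$, and $z$ is again safe. Since $R/8=R_{i+1}/4$, both claims hold for $i+1$.
\end{proof}

\paragraph{Putting everything together.}
Let $x\in K$, and take the largest $i$ with $g(x)\le r_i$. By Lemma~\ref{lem:descent} and \eqref{eq:noharm},
\[
d(x,Q)\le\tfrac94R_i=126\,r_i/\eta\le252\,g(x)/\eta .
\]
Next let $q\in Q$. Take the largest $i\ge 0$ with $g(q)\le r_i/2$, or $i=0$ if there is none. Then $r_i<4g(q)$. By \eqref{eq:noharm}, some $z\in Z_i$ lies within $2R_i$ of $q$. We have $g(z)\le r_i$: this is automatic for $i=0$, and otherwise follows from $2sR_i\le r_i/2$. Hence
\[
d(q,K)\le\tfrac94R_i\le504\,g(q)/\eta\le504\big(g(\bar q)+s\,d(q,K)\big)/\eta .
\]
As $504s/\eta<1/10$, this gives $d(q,K)\le600\,g(\bar q)/\eta$.

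For an admissible sample with $n$ large, Lemma~\ref{lem:convert} applies with $g=2\eps f$. We conclude that $\delta_H^f(Q,K)\le(1200/\eta_{j_K})\,\eps$, and Lemma~\ref{lem:coarse} gives the homeomorphism type. This proves (a)$\Rightarrow$(b) in Theorem~\ref{thm:main} and the positive half of Theorem~\ref{thm:spread}. The implication (b)$\Rightarrow$(c) holds because $\eps\le1/\log n$. \hfill$\blacksquare$

\medskip
The proof uses only that $s\to0$. In the positive part of Theorem~\ref{thm:main}, the bound $1/\log n$ can therefore be replaced by any fixed sequence tending to zero, however slowly.

\section{Limits of parameter-free denoising}\label{sec:limits}

The remaining parts of both theorems come from one construction.

\begin{lemma}\label{lem:ambiguous}
Let $K'\subseteq K\subseteq B(0,\Lambda)$ be nonempty compact sets, let $n$ be large in terms of $\Lambda$ and $D$, and put $\delta=n^{-1/(2D+4)}$. There is a set $P$ of $n$ points that is a $2\delta$-noisy sample of $K$ at level $1$ and of $K'$ at level $k=\lfloor\sqrt n\rfloor$. It satisfies $N(x,2\delta)\ge\sqrt n$ for all $x\in K'$.
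\end{lemma}

\begin{proof}
Choose $\delta$-dense subsets $A\subseteq K$ and $A'\subseteq K'$ of size $O(\delta^{-D})=o(\delta\sqrt n)$. Let $P$ consist of $A$ and of $n-|A|$ further points, divided evenly among the balls $B(a,\delta)$, $a\in A'$. Each ball receives at least $\sqrt n$ points. This gives the last statement, and Condition 1 for $K'$. Since $\delta_H(P,K)\le\delta$, both conditions hold for $K$ at level $1$.

Finally, let $L=d(y,K')$. Points of $P\setminus A$ are at distance at least $L-\delta$ from $y$, and points of $A$ are at distance at least $L-2\Lambda$. A root mean square is at least the mean, so $\dPk(y)\ge L-\delta-2\Lambda|A|/k\ge L-2\delta$.
\end{proof}

\begin{proof}[Proof of (c)$\Rightarrow$(a) in Theorem~\ref{thm:main}]
Suppose that $K'\subsetneq K$ both belong to $\KK(\TT)$. For large $n$, the samples of Lemma~\ref{lem:ambiguous} are admissible for both sets. The outputs cannot converge to both.
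\end{proof}

\begin{proof}[Proof of the negative half of Theorem~\ref{thm:spread}]
Suppose that a member of $\TT$ has a free face and that a denoiser is accurate on spread samples. Take the family $K_t$ of Claim~\ref{claim:push}. For some $M$, uncountably many of these sets have $n_{K_t},C_{K_t}\le M$. The Hausdorff metric is separable, so among them there are pairs $K'\subsetneq K$ with $\Delta=\delta_H(K,K')>0$ arbitrarily small.

Put $n=\lfloor e^{1/(2\Delta)}\rfloor$. Then $1/\log n\ge2\Delta$, and $\delta/\Delta\to0$ as $\Delta\to0$. For small $\Delta$ we have $n\ge M$ and $\Delta+2\delta\le1/\log n$, so the sample of Lemma~\ref{lem:ambiguous} is spread for both sets. The output is within $2M\delta$ of each. Thus $\Delta\le4M\delta$, which is false for small $\Delta$.
\end{proof}

Finally, we show that admissibility cannot simply be dropped. This remains so for samples that are uniform at level $k$, and even if the required density may depend on $K$ in any way.

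\begin{theorem}\label{thm:finger}
No denoiser has the following property: for every smooth $2$-sphere $K\subset\R^3$ there are $\eps_K>0$ and $n_K$ such that $\delta_H(Q,K)<1/2$ for all uniform $(\eps,2)$-noisy samples of $K$ with $\eps\le\eps_K$ and $n\ge n_K$.
\end{theorem}

\begin{proof}
Let $d_{\mu,m}$ be the distance to a probability measure $\mu$ with mass parameter $m$. It equals $\dPk$ when $\mu$ is the empirical measure of $P$ and $m=k/n$. It satisfies $\|d_{\mu,m}-d_{\nu,m}\|_\infty\le m^{-1/2}W_2(\mu,\nu)$, where $W_2$ is the Wasserstein distance \cite[Theorem 3.5]{CCM}.

Let $K$ be a smooth closed surface with normalized area measure $\mu_K$, and put $a=\sqrt{m\,\mathrm{area}(K)/2\pi}$. As $m\to0$, we have $d_{\mu_K,m}=(1+o(1))a$ uniformly on $K$. Also $d_{\mu_K,m}\ge d(\cdot,K)$ everywhere. If $d(y,K)\le a$, then (R2) gives $|y-x|^2\ge(1-a/\tau)|\bar y-x|^2$ for all $x\in K$. So for small $m$, we have $d_{\mu_K,m}\le1.1a$ on $K$ and $d_{\mu_K,m}\ge0.9a$ everywhere.

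Let $\mathcal N(K,m)$ be the open $W_2$-ball of radius $0.1a\sqrt m$ about $\mu_K$. If $mn$ is an integer and the empirical measure of $P$ lies in $\mathcal N(K,m)$, then $P$ is a uniform $(1.5a,2)$-noisy sample of $K$ at level $mn$.

Now let $K$ be the unit sphere, and choose a small rational $m$ with $1.5a\le\eps_K$. Grow a smooth finger out of $K$ that reaches distance $1$ from it. If the finger is thin enough, the resulting sphere $K'$ has $\mu_{K'}\in\mathcal N(K,m)$. Choose $m'$ for $K'$ in the same way. The open set $\mathcal N(K,m)\cap\mathcal N(K',m')$ contains $\mu_{K'}$. So it contains the empirical measure of some set $P$ with $n$ arbitrarily large and with $mn$ and $m'n$ integers. The output on $P$ would be at distance less than $1/2$ from both $K$ and $K'$, whereas $\delta_H(K,K')\ge1$.
\end{proof}

\section{Discussions}

Changing $k$ can only add parts to the inferred shape or remove parts from it. This is why inclusion is the sole obstruction, and why any assumption that rules it out makes the parameter unnecessary. Rigidity then turns this qualitative fact into an error bound of order $\eps$ at every point.

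Our results have three limitations. First, Theorems~\ref{thm:main} and~\ref{thm:spread} are existence statements. Algorithm 2 makes polynomially many tests per round, but $\eta_j$ comes from a compactness argument, and we do not claim that it or the tests can be computed for every $\TT$. An explicit algorithm for graphs without leaves would be of interest for road networks. Second, even for manifolds our value of $n_K$ is far too large for practice, and we have not run experiments. Third, we treat only Euclidean ambient spaces, and we do not address the question in~\cite{BDWW} of estimating the Hausdorff error from the data.

\appendix
\section{Missing details from Section~\ref{sec:general}}\label{app}

\paragraph{Proof of Corollary~\ref{cor:examples}.}
By Theorem~\ref{thm:main}, we need only decide which classes are antichains.

(i) We show that every topological embedding $\psi:X\to X$ of a finite complex without free faces is onto. Let $X_{\ge m}$ be the union of the closed simplices of dimension at least $m$. We prove $\psi(X_{\ge m})=X_{\ge m}$ by downward induction on $m$, starting above the dimension of $X$.

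Let $O$ be the union of the open maximal $m$-simplices, so that $X_{\ge m}=X_{\ge m+1}\cup\overline O$. By induction and injectivity, each iterate $\psi^i$ maps $O$ into $X\setminus X_{\ge m+1}$. This set is covered by $O$ and the $(m-1)$-skeleton. For dimension reasons, $\psi^i$ therefore maps a dense subset of $O$ into $O$. By Lemma~\ref{lem:fill}, every open maximal $m$-simplex met by $\psi^i(O)$ lies in $\psi^i(X_{\ge m})$.

It follows that $\psi^i(X_{\ge m})$ is the union of $X_{\ge m+1}$ and some maximal $m$-simplices. These sets decrease with $i$ and take finitely many values. So $\psi^{i+1}(X_{\ge m})=\psi^i(X_{\ge m})$ for some $i$, and injectivity gives $\psi(X_{\ge m})=X_{\ge m}$. The case $m=0$ is the claim.

(ii) If $K'\subseteq K$ are closed manifolds of the same dimension, then $K'$ is open and closed in $K$. It is thus a union of components of $K$. It equals $K$ if the numbers of components agree.

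(iii) A proper compact connected subset $K'$ of $K$ misses an interior point of some edge. If the edge lies on a cycle, then $K'$ has fewer than $b$ independent cycles. If it is a bridge, then $K'$ lies on one side of the missing point. The other side contains a cycle because $K$ has no leaves, so again $K'$ has fewer than $b$.

The statement about free faces follows from Claim~\ref{claim:push}. In $\R^3$, a simply connected closed manifold of positive dimension is a $2$-sphere, so (ii) applies. For $D\ge4$, the class contains both a round $3$-sphere and its equator. \hfill$\blacksquare$

\end{document}
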